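\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Agnostic Active Learning of Rankings, Clusterings and Other Relations
under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankings and clusterings of $n$ elements can be learned from a near-linear
number of adversarially noisy pairwise queries, provided that all pairs are
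available and equally important. We determine what happens without this
proviso. For the worst distribution over pairs, and fixed labels with optimal
error at most $\nu$, the number of queries needed to reach excess error $\eps$
is, up to logarithmic factors,
\[
\min\{n/\sqrt\eps,\;n^2\}+\min\{n\nu^2/\eps^2,\;n^{5/3}\}.
\]
This holds for ranking and for clustering into any fixed number $k\ge3$ of
clusters. Bounds based on the VC dimension and the star number have $n/\eps$ in
place of $n/\sqrt\eps$.

The optimal learner is improper, and we also give a proper one. On \emph{every}
comparison graph it queries $\Ot(n/\eta^3)$ edges and returns a ranking that
violates at most $(1+\eta)\OPT+n$ of them. The additive term is optimal up to
logarithmic factors for constant $\eta$.

Both results are instances of a dichotomy for binary relations determined by
hidden attributes. Parity relations aside, the rate above is correct if the
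relation has no arbitrarily large identity submatrices or complements of them.
Otherwise $\Omega(\min\{n/\eps,n^2\})$ queries are needed even without noise.
\end{abstract}

\section{Introduction}

An active learner pays only for the labels it asks for. This is particularly
attractive when the object to be learned is a relation on $n$ elements, such as
an order or a clustering, since there are quadratically many pairs to label and
only about $n$ degrees of freedom. \citet{ABE}, building on \citet{Ailon},
showed that near-linearly many queries give a ranking or a $k$-clustering whose
error is within a factor $1+\eta$ of optimal, whatever the noise. They also
showed that the disagreement coefficient of \citet{Hanneke07} cannot explain
this, and asked which other problems behave similarly.

Their two constructions depend on the uniform distribution over \emph{all}
pairs. In many applications only some pairs can be compared, and some matter
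more than others. For such distributions one has had to rely on the general
theory \citep{HY,Hanneke25}, whose parameters are the VC dimension and the star
number. If $\nu$ is the optimal error and $\eps$ the desired excess error, that
theory accounts for a term $n\nu^2/\eps^2$. It also has a term
$\min\{n/\eps,n^2\}$, which is the cost of noise-free \emph{passive} learning.
In the low noise regime it therefore promises no gain at all. The competitive
algorithm of \citet{PZ} adapts to the distribution, but loses the logarithm of a
covering number, which can be $\Omega(n)$ here.

We show that the minimax query complexity of ranking, and of $k$-clustering for
fixed $k\ge 3$, is within logarithmic factors of
\begin{equation}\label{eq:rate}
\Lambda_0(n,\nu,\eps)=\min\Big\{\frac n{\sqrt\eps},\,n^2\Big\}
+\min\Big\{\frac{n\nu^2}{\eps^2},\,n^{5/3}\Big\}.
\end{equation}
At low noise, then, interaction replaces $1/\eps$ by $1/\sqrt\eps$ under every
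distribution, and no more can be guaranteed. When the distribution is uniform on
the edges of an arbitrary graph, near-linearly many queries give a ranking with
at most $(1+\eta)\OPT+n$ violated edges. We also identify exactly which
relations enjoy the rate \eqref{eq:rate}. The criterion is that a parameter of
the relation, its \emph{matching number}, be finite. All our bounds concern
queries; we make no claim of computational efficiency.

The closest earlier work on arbitrary comparison graphs is on \emph{generalized
sorting} \citep{HKK,LRSZ,KN,BF}. There every answer is consistent with a hidden
order, and consecutive elements of the order can be compared. \citet{KPS}
obtained a near-linear bound by predicting the directions of unqueried edges,
and \citet{DM} refined their predictor to reach $O(n\log n)$ comparisons. We
claim no novelty for noise-free ranking on an unweighted graph, which is the
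setting of that work. Our contribution is to handle adversarial noise, arbitrary
weights and general relations, with matching lower bounds.

Like \citet{ABE}, we repeatedly improve a pivotal predictor. Call a mistake of
the pivot \emph{correctable} if the best hypothesis does not make it. Mistakes
in general have no structure, but correctable ones do. If they are clustered,
querying all pairs at a few elements reveals where they are. If they are
scattered, the best hypothesis must agree with the pivot on most pairs between
their endpoints, and this confines them to a small set with a short description.
An online learner run over all such sets isolates the correctable mistakes in a
small region, which can then be sampled passively.

Several ingredients have well-known origins. The small sets are
\emph{containers} in the spirit of \citet{KW}; see also \citet{BMS,ST}. We bound
their size by the kind of argument that \citet{HY} use for the star number,
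together with leave-one-out symmetry \citep{HLW}. The online learner is Winnow
\citep{Littlestone} with unequal promotion and demotion rates. Setting aside a
small region for passive sampling is central to \citet{Hanneke25}. That an
improper learner can profit from deterministic labels was observed by
\citet{BU} and \citet{BZ}.

Section~\ref{sec:def} gives definitions and states the main theorems.
Section~\ref{sec:isolate} shows how to isolate correctable mistakes, and
Section~\ref{sec:learn} derives the learners. Section~\ref{sec:lower} proves the
lower bounds. Ranking and clustering are treated in Sections~\ref{sec:rank}
and~\ref{sec:clust}, and general relations in Section~\ref{sec:more}.
Section~\ref{sec:future} lists what remains open.

\section{Definitions and Notation}\label{sec:def}

Let $V$ be a set of $n\ge2$ elements and $\X$ the set of ordered pairs of
distinct elements. We use the model of \citet{ABE}. The learner knows a
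distribution $\mu$ on $\X$. The labels are given by a fixed, unknown and
arbitrary function $Y:\X\to\{0,1\}$, which may be queried on the support of
$\mu$. A \emph{predictor} is any $g:\X\to\{0,1\}$, and
$\err(g)=\Pr_{e\sim\mu}[g(e)\ne Y(e)]$. For a class $\C$ of predictors put
$\nu^*=\min_{h\in\C}\err(h)$. A learner is \emph{proper} if its output is in
$\C$.

The \emph{minimax query complexity} $\Lambda_\C(\nu,\eps)$ is the least number
of queries with which a randomized learner can achieve $\err(g)\le\nu^*+\eps$,
with probability at least $2/3$, for all $\mu$ and $Y$ such that $\nu^*\le\nu$.

The notation $\Ot$ hides factors polylogarithmic in $n$. \emph{With high
probability} means with probability at least $1-n^{-c}$, for any prescribed
constant $c$. We take union bounds over polylogarithmically many such events
without comment. The query bounds of our procedures hold on every run, even when
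the assumptions of their accuracy guarantees fail.

\subsection{Links and the Matching Number}

A \emph{link} is a function $R:Z\times Z\to\{0,1\}$ on a set $Z$ of attributes.
An assignment $z:V\to Z$ defines the hypothesis $h_z(u,v)=R(z_u,z_v)$. Let
$\C(R)$ be the class of all $h_z$. For rankings $R$ is ``less than'', and for
clusterings it is equality. When $Z$ is finite we write
$d=\max\{1,\lceil\log_2|Z|\rceil\}$, so that $|\C(R)|\le2^{nd}$.

\begin{definition}
A \emph{matching} of size $p$ in $R$ consists of
$x_1,\dots,x_p,y_1,\dots,y_p\in Z$ and $c\in\{0,1\}$ such that $R(x_i,y_j)=c$
if and only if $i=j$. The \emph{matching number} $s$ of $R$ is the supremum of
the sizes of its matchings.
\end{definition}

The matching number is a symmetric form of the star number of the rows of $R$.
It measures the difficulty of placing \emph{one} element when all other
attributes are known. It can be constant while the star number of $\C(R)$ is
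quadratic in $n$.

We call $R$ a \emph{parity link} if $R(x,y)=r(x)\oplus r'(y)$ for some Boolean
functions $r,r'$. This is equivalent to every $2\times2$ submatrix having an
even sum. Any other link therefore has attributes $x_0,x_1,y_0,y_1$ with
\begin{equation}\label{eq:odd}
R(x_0,y_0)=R(x_0,y_1)=R(x_1,y_0)\ne R(x_1,y_1).
\end{equation}

\subsection{Main Results}

In the two upper bounds, and throughout Sections~\ref{sec:isolate}
and~\ref{sec:learn}, $R$ is a finite link with parameters $s$ and $d$, and $\C$
is any nonempty subclass of $\C(R)$. Neither learner needs to know $\nu^*$.

\begin{theorem}\label{thm:main}
For every $Q\in[n,n^2]$ there is a learner that makes $\Ot(s^2dQ)$ queries and,
with high probability, returns a predictor $g$ with
\[
\err(g)\le\nu^*+\Ot\Big(\frac{n^2}{Q^2}\Big)
+O(\nu^*)\cdot\max\Big\{0,\ \sqrt{\frac nQ}-\frac Q{n^2}\Big\}.
\]
Consequently $\Lambda_\C(\nu,\eps)=\Ot\big(s^2d\,\Lambda_0(n,\nu,\eps)\big)$.
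\end{theorem}

\begin{theorem}\label{thm:proper}
Let $\eta,\eps\in(0,1)$ and $\mu_{\max}=\max_e\mu(e)$. There is a proper learner
that, with high probability, returns $h\in\C$ with
$\err(h)\le(1+\eta)\nu^*+\eps$. The number of its queries is
\[
\Ot\left(s^2d\left(\frac n{\eta^3}
+\min\Big\{\frac n{\eta\sqrt\eps},\ \frac{n^2\mu_{\max}}{\eta^2\eps}\Big\}
\right)\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $R$ be any link and $\C=\C(R)$. Let $\eps\le1/64$, and let $n$ exceed a
suitable absolute constant.
\begin{enumerate}
\item[(a)] If $R$ is not a parity link, then
$\Lambda_\C(\nu,\eps)=\Omega(\Lambda_0(n,\nu,\eps))$ for all $\nu\in[0,1]$.
\item[(b)] If $R$ is not a parity link and $1\le W\le n/64$, there is a set of
pairs on which $\Omega(n^2/W)$ queries are needed to predict all but $W$ labels
with probability $2/3$, even when $Y\in\C$.
\item[(c)] If $16\le s\le\infty$, then
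$\Lambda_\C(0,\eps)=\Omega(n\min\{1/\eps,s,n\})$.
\end{enumerate}
\end{theorem}

\section{Bounded Matching Number Implies That Correctable Mistakes Can Be
Isolated}\label{sec:isolate}

Fix a known predictor $f$, the \emph{pivot}, and an unknown hypothesis
$h^*=h_z\in\C$. The pivot need not belong to $\C$. Within the set of pairs under
discussion, let
\[
M=\{e:f(e)\ne Y(e)\},\qquad F_h=\{e:f(e)\ne h(e)\},\qquad F=F_{h^*}.
\]
A query tests membership in $M$. The correctable mistakes are $F\cap M$. If
there are $N$ mistakes and we may overlook $W$ correctable ones, our cost will
be governed by
\[
\Psi(N,W)=\frac{n^2N}{W^2}+\frac{nN^2}{W^2}.
\]
Note that this does not depend on the number of pairs.

\begin{theorem}\label{thm:isolate}
Given $E\subseteq\X$, $N\ge W>0$ and $\kappa\ge1$, one can use
$\Ot(s^2d\kappa\,\Psi(N,W))$ queries to construct sets
$U_0\subseteq\dots\subseteq U_P\subseteq E$ with $P=\Ot(1)$ and
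$|U_P|=\Ot(\kappa N)$. If $|M|\le N$, then with high probability some $i$
satisfies
\begin{equation}\label{eq:finished}
|(F\cap M)\setminus U_i|\le\max\{W,\ |F\setminus U_i|/\kappa\}.
\end{equation}
\end{theorem}

The probability is for a fixed $h^*$. We will not need \eqref{eq:finished} for
all hypotheses at once.

\subsection{Containers}

Let $G\subseteq A\times B$ be a bipartite graph with $|A|,|B|\le2n$. Suppose
that $f$ is defined on its edges and $z$ on its vertices, so that
$F=\{(a,b)\in G:R(z_a,z_b)\ne f(a,b)\}$.

A \emph{fingerprint} of length $L\ge0$ is a sequence
$\phi=((a_1,x_1),\dots,(a_L,x_L))$ in $A\times Z$. Put $t=32sn/(L+1)$ and define
\begin{align*}
Z_b&=\{y\in Z: R(x_i,y)=f(a_i,b)\text{ for all $i$ with }(a_i,b)\in G\},\\
S_a(x)&=\{b:(a,b)\in G\text{ and }R(x,y)\ne f(a,b)\text{ for some }y\in Z_b\},\\
K(\phi)&=\{(a,b): b\in S_a(x)\text{ for some $x\in Z$ with }|S_a(x)|\le t\}.
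\end{align*}
Thus $Z_b$ holds the attributes with which $b$ would agree with the pivot on all
its edges to the fingerprint. The set $S_a(x)$ lists the edges at $a$ that could
then still disagree with the pivot if $a$ had attribute $x$. The
\emph{container} $K(\phi)$ can be computed without queries.

\begin{lemma}\label{lem:container}
\begin{enumerate}
\item[(a)] Every $a\in A$ has at most $64s^2n/(L+1)$ edges in $K(\phi)$.
\item[(b)] Let $(a_0,b_0),\dots,(a_L,b_L)$ be independent draws from a
distribution on $F$, and let $\phi=((a_i,z_{a_i}))_{i=1}^L$. If
$\Pr[(a_i,b_0)\in F]\le\gamma$ for $1\le i\le L$, then
$\Pr[(a_0,b_0)\notin K(\phi)]\le1/8+L\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the sets $S_a(x)$ of size at most $t$, take a minimal subfamily
$S_a(x'_1),\dots,S_a(x'_p)$ with the same union. Each $S_a(x'_i)$ contains a
vertex $b'_i$ that lies in none of the others. Hence some $y_i\in Z_{b'_i}$ has
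$R(x'_i,y_i)\ne f(a,b'_i)$, while $R(x'_j,y_i)=f(a,b'_i)$ for $j\ne i$. The
indices with a common value of $f(a,b'_i)$ form a matching. So $p\le2s$, and the
union has at most $2st$ elements.

(b) Fix $b\in B$. Each $i\in\{0,\dots,L\}$ with $(a_i,b)\in G$ imposes the
constraint $R(z_{a_i},y)=f(a_i,b)$ on $y\in Z$. Call $i$ \emph{essential} if
some $y_i$ violates constraint $i$ and no other. The essential indices with a
common value of $f(a_i,b)$ form a matching, so at most $2s$ indices are
essential. By symmetry, $0$ is essential with probability at most $2s/(L+1)$.
This is exactly the event $b\in S_{a_0}(z_{a_0})$. Summing over $b$ gives
$\E|S_{a_0}(z_{a_0})|\le t/8$, so $|S_{a_0}(z_{a_0})|\le t$ except with
probability $1/8$.

Except with probability $L\gamma$, no $(a_i,b_0)$ with $i\ge1$ is in $F$, and
then $z_{b_0}\in Z_{b_0}$. Since $(a_0,b_0)\in F$, this implies
$b_0\in S_{a_0}(z_{a_0})$. When both events hold, $(a_0,b_0)\in K(\phi)$.
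\end{proof}

\subsection{Covering the Mistakes in an Unknown Container}

We do not know the right fingerprint, and noise can make many wrong ones look
equally good. The next lemma avoids having to choose among them.

\begin{lemma}\label{lem:winnow}
Let $G$ be a set of $m$ pairs, $\K$ a family of at most $2^H$ subsets of $G$,
and $0<\theta\le1/2$. With $T$ queries one can produce a random $U\subseteq G$
such that, for every $K\in\K$,
\[
\E|U|\le\frac{|M|+m/T}{\theta},\qquad
\E|(K\cap M)\setminus U|\le2\theta|K|+\frac{(H+1)m}T .
\]
\end{lemma}

\begin{proof}
Give each $K\in\K$ weight $2^{-H}$. At step $\tau=1,\dots,T$, let $U^\tau$ be
the set of pairs $e$ for which the sets containing $e$ have total weight at
least $1$. Draw $e_\tau\in G$ uniformly and query it. If $e_\tau\in U^\tau$,
multiply the weight of every set containing $e_\tau$ by $1-\theta$. If
$e_\tau\in M\setminus U^\tau$, double these weights. Finally, output $U^\tau$
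for a uniformly random $\tau$.

The total weight starts at no more than $1$. An update of the first kind lowers
it by at least $\theta$, and one of the second kind raises it by less than $1$.
Therefore
\[
\theta\cdot\#\{\tau:e_\tau\in U^\tau\}\le1+\#\{\tau:e_\tau\in M\}.
\]
Only weights below $1$ are doubled, so no weight exceeds $2$. Since
$1-\theta\ge2^{-2\theta}$, each $K\in\K$ satisfies
\[
\#\{\tau:e_\tau\in(K\cap M)\setminus U^\tau\}
\le H+1+2\theta\cdot\#\{\tau:e_\tau\in K\}.
\]
Take expectations in both inequalities, using the independence of $e_\tau$ and
$U^\tau$, and multiply by $m/T$.
\end{proof}

\subsection{The Construction}

Let $\ell=\lfloor\log_2n\rfloor+1$. The main step selects at most a $1/\rho$
fraction of the pairs, yet retains a fraction of the correctable mistakes that
does not depend on $\rho$.

\begin{lemma}\label{lem:promote}
Let $G$ be a set of $m$ pairs. Let $N\ge W>0$ and $\kappa,\rho\ge1$ satisfy
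$m\ge256\rho\kappa N$. There is a procedure that makes
$\Ot(s^2d\kappa\rho^2\Psi(N,W))$ queries and returns $U\subseteq G$ with
$|U|\le m/\rho$. Write $X=|F\cap M|$. If $|M|\le N$, $X\ge W$ and
$|F|\le\kappa X$, then
\[
\E|U\cap F\cap M|\ge X/(2^{10}\ell^2).
\]
\end{lemma}

\begin{proof}
Whenever the set produced below has more than $m/\rho$ pairs, we \emph{discard}
it and return $\emptyset$. If $m\le n$, query everything and produce $M$. So
assume $m>n$.

Regard $G$ as a bipartite graph on two copies of $V$, and let
$D=\lceil m/n\rceil$, so that $D\le\min\{n,2m/n\}$. Split each vertex into as
few copies of degree at most $D$ as possible. Each copy inherits the attribute
of its original. The resulting sides $A$ and $B$ have at most $n+m/D\le2n$
vertices each. Define
\begin{gather*}
\theta=\frac{8\rho N}m,\qquad W_0=\frac W{4\ell^2},\qquad
\sigma=\frac{W_0}{128\,\theta},\qquad\Gamma=512\,\ell^8\kappa,\\
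L_0=\Big\lceil\frac{128s^2n^2}\sigma\Big\rceil,\qquad
J_0=\lceil24\Gamma L_0\rceil,\qquad
\Delta=\frac\sigma{1536s^2\Gamma n},\qquad
r=\Big\lceil\frac D\Delta\Big\rceil .
\end{gather*}
Here $\sigma$ is the container size we aim for. We have
$\theta\le1/(32\kappa)$, $\sigma\le m\le n^2$ and $m/\sigma=\Ot(\rho N/W)$.
Hence
\begin{equation}\label{eq:params}
r=\Ot(s^2\kappa\rho N/W),\qquad J_0m/W_0=\Ot(s^2\kappa\rho\,n^2N/W^2).
\end{equation}
We always apply Lemma~\ref{lem:winnow} with this $\theta$ and with $T\ge m/N$.
Its output then has expected size at most $2N/\theta=m/(4\rho)$, and is
discarded with probability at most $1/4$.

\medskip\noindent\emph{Dense mistakes.}
Suppose $m<4\rho rN$. Apply Lemma~\ref{lem:winnow} to $\K=\{F_h:h\in\C\}$ with
$H=nd$ and $T=\lceil16(nd+1)m/W\rceil$. By \eqref{eq:params}, this is within
the query bound. We get
$\E|(F\cap M)\setminus U|\le2\theta\kappa X+W/16\le X/8$. So with probability at
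least $1/2$ the set is kept and contains half of $F\cap M$.

From now on $m\ge4\rho rN$. We run one of the two routines below, chosen by a
fair coin. Call $b\in B$ \emph{heavy} if it has more than $\Delta$ edges in $M$,
and \emph{light} otherwise.

\medskip\noindent\emph{First routine.}
At each $b\in B$ query $r$ independent uniformly random edges. Produce all edges
at those $b$ where a mistake was seen. This takes at most $2nr$ queries, and the
expected output size is at most $r|M|\le m/(4\rho)$. A heavy vertex is selected
with probability at least $1-1/e$. Allowing for discarding, each edge at a heavy
vertex is returned with probability at least $1-1/e-1/4>1/3$. This proves the
lemma if at least half of $F\cap M$ lies at heavy vertices.

\medskip\noindent\emph{Second routine.}
Query $T_0=\lceil J_0m/W_0\rceil$ independent uniformly random edges. If more
than $100T_0N/m$ of them are mistakes, give up and return $\emptyset$.
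Otherwise \emph{open} the right endpoint of each sampled mistake, that is, query
all its edges. So far we have made at most $T_0(1+200N/n)$ queries.

Let $\K$ consist of the following sets, for all fingerprints $\phi$ of length at
most $L_0$:
\begin{itemize}
\item the container $K(\phi)$;
\item for any opened vertices $b'_1,\dots,b'_J$ with $1\le J\le J_0$, the set
$K(\phi;b'_1,\dots,b'_J)$ of edges of $K(\phi)$ whose left endpoint $a$ has
$(a,b'_j)\in M$ for some $j$.
\end{itemize}
The procedure knows all these sets, and
$|\K|\le(2n2^d+1)^{L_0}(2n+1)^{J_0}=2^H$ with $H=\Ot(dJ_0)$. Apply
Lemma~\ref{lem:winnow} with $T=\lceil64(H+1)m/W_0\rceil$ and fresh randomness.
By \eqref{eq:params}, the total number of queries is within the bound.

It remains to analyze this routine when the set $F_0$ of edges of $F\cap M$ at
light vertices has $|F_0|\ge X/2$.

\medskip\noindent\emph{A nearly regular subgraph.}
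Group the vertices on each side into $\ell$ dyadic classes by their degree in
$F_0$. Some two classes, with degrees in $[k_A,2k_A)$ and $[k_B,2k_B)$, span at
least $|F_0|/\ell^2$ edges of $F_0$. They have at most $|F_0|/k_A$ and
$|F_0|/k_B$ vertices. In this subgraph, repeatedly delete left vertices of
degree below $k_A/(4\ell^2)$ and right vertices of degree below $k_B/(4\ell^2)$.
At most $|F_0|/(2\ell^2)$ edges are lost. The remaining graph $F'$ satisfies
\[
|F'|\ge|F_0|/(2\ell^2)\ge X/(4\ell^2)\ge W_0 .
\]
Put $q=k_Ak_B/(16\ell^4|F_0|)$, and let $(a,b)$ and $(a',b')$ be independent
uniform edges of $F'$. The lower bounds on the degrees give
\begin{equation}\label{eq:seen}
\Pr[(a,b')\in F'\mid a]\ge
\frac{k_A}{4\ell^2}\cdot\frac{k_B}{4\ell^2|F'|}\ge q .
\end{equation}
In particular $q\le1$. The upper bounds on the degrees give
\begin{equation}\label{eq:collide}
\Pr[(a',b)\in F]\le|F|\cdot\frac{2k_A}{|F'|}\cdot\frac{2k_B}{|F'|}
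\le256\,\ell^8q\,\frac{|F|}{|F_0|}\le\Gamma q .
\end{equation}
The same $q$ appears in both inequalities. If it is small, \eqref{eq:collide}
allows a long fingerprint. If it is large, \eqref{eq:seen} shows that a few
opened vertices reveal most left endpoints of $F'$.

\medskip\noindent\emph{A good container.}
We claim that with probability at least $1/5$ the routine does not give up and
some $K\in\K$ satisfies
\begin{equation}\label{eq:good}
|K|\le\sigma,\qquad|K\cap F'|\ge|F'|/4 .
\end{equation}
By Markov's inequality, the routine gives up with probability at most $1/100$.

Suppose first that $8\Gamma qL_0\le1$. Apply Lemma~\ref{lem:container}(b) to the
uniform distribution on $F'$, with $L=L_0$ and $\gamma=\Gamma q$. It follows
that some $K(\phi)$ contains three quarters of $F'$. By
Lemma~\ref{lem:container}(a), its size is at most
$128s^2n^2/(L_0+1)\le\sigma$.

Otherwise put $L=\lfloor1/(8\Gamma q)\rfloor<L_0$ and
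$J=\lceil2/q\rceil\le3/q\le J_0$. The number of the $T_0$ samples that fall in
$F'$ is binomial with mean at least $J_0$. A binomial median is at least the
floor of the mean, so there are at least $J$ such samples with probability at
least $1/2$. Condition on this. The first $J$ of them are independent and
uniform on $F'$. Their right endpoints $b'_1,\dots,b'_J$ are light, and are
opened unless the routine gives up.

For the analysis only, draw an independent fingerprint $\phi$ of length $L$ as
in Lemma~\ref{lem:container}(b), and let $K=K(\phi;b'_1,\dots,b'_J)$. The edges
of $K$ have at most $J\Delta$ left endpoints, so
\[
|K|\le J\Delta\cdot\frac{64s^2n}{L+1}
\le\frac3q\cdot\Delta\cdot64s^2n\cdot8\Gamma q=\sigma .
\]
By Lemma~\ref{lem:container}(b), \eqref{eq:seen} and \eqref{eq:collide}, the
expected fraction of $F'$ outside $K$ is at most
\[
1/8+L\Gamma q+(1-q)^J\le1/4+e^{-2}<0.4 .
\]
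So \eqref{eq:good} holds with conditional probability more than $0.46$. Since
$0.46/2-0.01>1/5$, the claim follows.

\medskip
Given a set $K$ as in \eqref{eq:good}, Lemma~\ref{lem:winnow} yields
$\E|(K\cap M)\setminus U|\le2\theta\sigma+W_0/64\le|F'|/32$. With probability at
least $1/2$, therefore, $U$ is kept and misses at most $|F'|/8$ edges of
$K\cap F'$. It then contains at least $|F'|/8\ge X/(32\ell^2)$ edges of
$F\cap M$. Including the coin toss, this happens with probability at least
$\frac12\cdot\frac15\cdot\frac12$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolate}]
For failure probability $n^{-c}$, let
$P=\lceil2^{13}\ell^3\ln(2\ell n^{2+c})\rceil$ and $\rho=2P$. We maintain a
partition of $E$ into a set $U$ and \emph{levels} $G_0,G_1,\dots$, starting with
$G_0=E$. In each of $P$ rounds, all levels are treated simultaneously as
follows.
\begin{itemize}
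\item If $|G_j|<512\rho\kappa N$, move all of $G_j$ to $U$.
\item Otherwise apply Lemma~\ref{lem:promote} to $G_j$ with parameters $N$,
$W/(8\ell)$, $2\kappa$ and $\rho$, and move its output to $G_{j+1}$.
\end{itemize}
Let $U_i$ be the set $U$ after $i$ rounds.

If $m_j$ pairs ever visit level $j$, then $m_{j+1}\le Pm_j/\rho=m_j/2$. Since
$m_0<2^{2\ell}$, only levels $j<2\ell$ are used. The query bound follows, and so
does $|U_P|\le2\ell P\cdot512\rho\kappa N=\Ot(\kappa N)$.

Let $X_j=|F\cap M\cap G_j|$, $X=\sum_jX_j$ and $\Phi=\sum_j(2\ell-j)X_j$. The
potential $\Phi$ never increases. It drops by at least $1$ for each pair of
$F\cap M$ that is moved.

Suppose \eqref{eq:finished} fails at the start of a round, so that $X>W$ and
$|F\setminus U|<\kappa X$. The levels with $X_j<X/(8\ell)$ contribute at most
$X/4$ to $X$. Those with $|F\cap G_j|>2\kappa X_j$ contribute at most $X/2$. The
other levels contribute at least $X/4$, and each of them is either moved whole
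or satisfies the assumptions of Lemma~\ref{lem:promote}. The expected drop of
$\Phi$ in this round is thus at least
$X/(2^{12}\ell^2)\ge\Phi/(2^{13}\ell^3)$.

Let $I$ indicate that \eqref{eq:finished} fails for all $i\le P$. In that event
the final potential $\Phi_P$ is a positive integer. Hence
\[
\Pr[I=1]\le\E[I\Phi_P]\le2\ell n^2\big(1-2^{-13}\ell^{-3}\big)^P\le n^{-c}.
\qedhere
\]
\end{proof}

\section{From Isolation to Learning}\label{sec:learn}

\subsection{Nearly Uniform Pools}

A \emph{pool} is a set of pairs with known weights $w(e)\in[1/2,1]$. On a pool,
let $\cost(g)$ be the total weight of the pairs where $g\ne Y$, and let
$\OPT=\min_{h\in\C}\cost(h)$.

\begin{lemma}\label{lem:improper}
Given a pool and $N\ge W>0$, there is a procedure that makes
$\Ot(s^2d\,\Psi(N,W))$ queries and returns a predictor $g$. If $\OPT\le N$, then
$\cost(g)\le\OPT+W$ with high probability.
\end{lemma}

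\begin{proof}
If $W\le1$, then $\Psi(N,W)\ge n^2$ and we query everything. Otherwise it
suffices, for any $W'\ge W$, to turn a pivot of cost at most $\OPT+2W'$ into a
predictor of cost at most $\OPT+W'$. Starting from any pivot, $O(\log n)$ such
steps prove the lemma.

Let $h^*$ be optimal on the pool. We have $|M|\le N':=2N+4W'$. Apply
Theorem~\ref{thm:isolate} with parameters $N'$, $W'/3$ and $\kappa=3$, noting
that $\Psi(N',W'/3)=O(\Psi(N,W))$. For $h\in\C$, let $g_{h,i}$ equal $h$ on
$U_i$ and $f$ elsewhere. Then
\[
\cost(g_{h^*,i})-\cost(h^*)
=w\big((F\cap M)\setminus U_i\big)-w\big((F\setminus M)\setminus U_i\big).
\]
Take $i$ as in \eqref{eq:finished}. Either the first term is at most $W'/3$, or
the second set has at least twice as many pairs as the first. In both cases the
difference is at most $W'/3$.

There are at most $(P+1)2^{nd}$ predictors $g_{h,i}$, and they all agree outside
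$U_P$. By Hoeffding's inequality, $\Ot(nd|U_P|^2/W'^2)=\Ot(ndN^2/W^2)$ uniform
samples from $U_P$ estimate all their costs on $U_P$ to within $W'/3$. Return
the one with the least estimate.
\end{proof}

For proper learning we need to compare hypotheses outside $U_P$ as well. The
regret approximations of \citet{ABE} are accurate for all hypotheses. It is
enough to have an estimator that is never optimistic and is accurate at $h^*$.

\begin{lemma}\label{lem:onesided}
Given a pool and $N\ge W>0$, one can use $\Ot(s^2d\,(N/W)\Psi(N,W))$ queries to
construct $\psi:\C\to\mathbb R\cup\{\infty\}$ with the following property. For
each fixed $h^*\in\C$ with $\cost(h^*)\le N$, with high probability $\psi(h^*)$
is finite and
\[
\cost(h)-\cost(h^*)\le\psi(h)-\psi(h^*)+4W\qquad\text{for all }h\in\C .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:improper}, with both parameters equal to $N$, gives a pivot of
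cost at most $2N$. Then $|M|\le4N$ and $|F|\le6N$. Apply
Theorem~\ref{thm:isolate} with parameters $6N$, $W$ and $\kappa=6N/W$. The set
$U=U_P$ has size $\Ot(N^2/W)$, and $|(F\cap M)\setminus U|\le W$.

Draw $e_1,\dots,e_T$ uniformly from $U$, if it is nonempty. Put $\psi(h)=\infty$
when $|F_h|>6N$, and otherwise
\[
\psi(h)=w(F_h\setminus U)+\frac{|U|}T\sum_{\tau=1}^Tw(e_\tau)
\big(\one_{h(e_\tau)\ne Y(e_\tau)}-\one_{f(e_\tau)\ne Y(e_\tau)}\big).
\]
In words, we pretend that the pivot is right outside $U$. Over the final sample,
\[
\E\psi(h)=\cost(h)-\cost(f)+2w\big((F_h\cap M)\setminus U\big).
\]
The last term is nonnegative for all $h$, and at most $2W$ for $h^*$.

The random part of $\psi(h)$ is an average of $T$ independent variables of
magnitude at most $|U|$ and second moment at most $6N|U|$. By Bernstein's
inequality, $T=\Ot(ndN|U|/W^2)=\Ot(ndN^3/W^3)$ samples put all finite values of
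$\psi$ within $W$ of their means.
\end{proof}

We will guess $N$ and choose among the outcomes by a standard tournament.

\begin{lemma}\label{lem:select}
Given $\Ot(1)$ predictors, any nonnegative weights on the pairs, and
$\eta\in(0,1]$, one can use $\Ot(\eta^{-2})$ queries to select, with high
probability, a predictor whose cost is at most $1+\eta$ times the least.
\end{lemma}

\begin{proof}
For two candidates $g,g'$, let $\delta(g,g')\le\cost(g)+\cost(g')$ be the weight
of the set where they differ. Sample this set in proportion to the weights to
estimate $\cost(g)-\cost(g')$ within $\eta\delta(g,g')/8$. Select a $g$ whose
estimate against every $g'$ is at most $\eta\delta(g,g')/8$. The best candidate
$g^*$ qualifies. Any qualifying $g$ has
$\cost(g)-\cost(g^*)\le\frac\eta4(\cost(g)+\cost(g^*))$, which implies the
claim.
\end{proof}

\subsection{Arbitrary Distributions}

Ignore the pairs with $\mu(e)\le n^{-4}$, whose total mass is at most $n^{-2}$.
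Divide the rest into $O(\log n)$ classes $E_u=\{e:u/2<\mu(e)\le u\}$, where $u$
is a power of two. Each class is a pool with weights $\mu(e)/u$, and
$|E_u|\le\min\{2/u,n^2\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\sqrt{n/Q}$. We learn each class separately. On $E_u$, run
Lemma~\ref{lem:improper} for each $N=2^j\eta^2n\le2n^2$, $j\ge0$, with
$W=\eta\max\{N,\sqrt{nN}\}$. Then $W\le N$ and $\Psi(N,W)\le2Q$. One of the
guesses satisfies $\OPT\le N\le2\OPT+\eta^2n$.

Apply Lemma~\ref{lem:select} to the results, and write $\nu_u=u\cdot\OPT$. The
selected predictor errs on a subset of $E_u$ of mass
\begin{equation}\label{eq:class}
\xi_u\le\nu_u+C\big(\eta\nu_u+\eta\sqrt{nu\nu_u}+\eta^2nu\big),
\end{equation}
where $C\ge1$ is an absolute constant.

The square root term is too large, and we offset it by memorizing labels. Query
each pair of $E_u$ independently with probability
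$\lambda=\min\{1,\,2C(Qu+Q/n^2)\}$, and correct the predictor on the queried
pairs. This takes $O(Q)$ queries in expectation. With high probability it takes
$\Ot(Q)$, and we stop if it would take more.

If $\lambda=1$, no error remains. Otherwise $u\le1/Q\le\eta^4$, and so
\[
\eta^2nu\le\eta^4,\qquad
\eta\sqrt{nu\nu_u}=\eta^2\sqrt{Qu\nu_u}\le\eta^4+Qu\nu_u .
\]
Thus \eqref{eq:class} gives $\xi_u\le\nu_u(1+C\eta+CQu)+2C\eta^4$. The corrected
mass is a sum of independent terms in $[0,u]$ with mean $\lambda\xi_u$. By the
Chernoff bound it is at least $\lambda\xi_u/2-\Ot(u)$ with high probability. The
remaining error on $E_u$ is therefore at most
\[
(1-\lambda/2)\,\xi_u+\Ot(\eta^4)
\le\nu_u\big(1+C(\eta-Q/n^2)\big)+\Ot(\eta^4).
\]
Sum over the classes, using $\sum_u\nu_u\le\nu^*$ and
$n^{-2}\le\eta^4=n^2/Q^2$. This proves the first assertion.

For the second, note that $\eta\le Q/n^2$ when $Q\ge n^{5/3}$. Take
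$Q=\Ot(n/\sqrt\eps)+\min\{O(n\nu^2/\eps^2),n^{5/3}\}$, or query everything if
this exceeds $n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
If $\eps<n^{-2}$, the claimed bound is at least $n^2$, because
$\mu_{\max}\ge n^{-2}$. So assume $\eps\ge n^{-2}$. Let $h^*$ be optimal for
$\mu$, and let $k$ be the number of nonempty classes.

Do the following for each guess $N=2^j\eps/\eta$ with
$0\le j\le\lceil\log_2(1/\eps)\rceil$. On each class $E_u$, construct $\psi_u$
by Lemma~\ref{lem:onesided} with parameters $N/u$ and $\eta N/(ku)$. Since
$\eta N\ge\eps$, this takes $\Ot(s^2d(n/\eta^3+n^2u/(\eta^2\eps)))$ queries. If
that bound exceeds $|E_u|$, query the whole class instead and let $\psi_u$ be
the exact cost. The query bound of the theorem follows from $u\le2\mu_{\max}$
and
\[
\min\Big\{\frac{n^2u}{\eta^2\eps},\ \frac2u\Big\}
\le\frac{\sqrt2\,n}{\eta\sqrt\eps}.
\]

Let $h_N\in\C$ minimize $\sum_uu\psi_u$. If $N\ge\nu^*$, summing the guarantees
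of Lemma~\ref{lem:onesided} gives $\err(h_N)\le\nu^*+4\eta N+n^{-2}$. Some guess
has $\nu^*\le N\le2\nu^*+\eps/\eta$, and for it
$\err(h_N)\le(1+8\eta)\nu^*+5\eps$. Select among the $h_N$ by
Lemma~\ref{lem:select}, and rescale $\eta$ and $\eps$ by constants.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our hard instances have random labelings, so we may assume that the learner is
deterministic and repeats no query.

\begin{lemma}\label{lem:hay}
Let a set of pairs be divided into $k$ groups of size $p\ge16$. All labels have
the same known value, except for one pair in each group, chosen uniformly and
independently. A learner making at most $kp/64$ queries errs on more than $k/4$
pairs with probability at least $1/2$.
\end{lemma}

\begin{proof}
Call a group \emph{solved} if the output is correct on all of it. Fix a group
and the labels outside it, and consider the run in which every query to this
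group receives the common value. Suppose that the true run solves the group with
at most $p/4$ queries to it. Then either the exceptional pair is among the first
$\lfloor p/4\rfloor$ queries to the group in the fixed run, or the two runs
coincide. In the latter case the output is correct for at most one position of
the exceptional pair. So this event has probability at most $1/4+1/p\le5/16$.

At most $k/16$ groups receive more than $p/4$ queries. The expected number of
solved groups is thus at most $3k/8$, and Markov's inequality completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an integer $D\le n/2$, let $\mu$ be uniform on
$\lfloor n/(2D)\rfloor\ge n/(4D)$ vertex-disjoint complete bipartite graphs
$K_{D,D}$, with pairs ordered from left to right. There are at least $nD/4$
pairs.

For (c), let $D=\lfloor\min\{1/(4\eps),s,n/2\}\rfloor$ and take a matching of
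size $D$. In each $K_{D,D}$ give the right vertices the attributes
$y_1,\dots,y_D$, and give each left vertex an independent random $x_i$. Apply
Lemma~\ref{lem:hay} with one group per left vertex. With $nD/256$ queries, the
error exceeds $1/(4D)\ge\eps$ with probability at least $1/2$.

Now suppose \eqref{eq:odd} holds. In each $K_{D,D}$ choose a random edge, and
give its endpoints the attributes $x_1$ and $y_1$. Give the other left and right
vertices $x_0$ and $y_0$. For $D\ge4$, Lemma~\ref{lem:hay} applies with one
group per $K_{D,D}$. With $nD/256$ queries, the learner errs with probability at
least $1/2$ on more than $n/(16D)$ pairs, of mass more than $1/(4D^2)$. Taking
$D=\lfloor n/(16W)\rfloor$ proves (b). Taking
$D=\lfloor\min\{1/(2\sqrt\eps),n/2\}\rfloor$ gives the first term of (a).

For the second term we adapt the biased coin argument of \citet{Kaariainen} and
\citet{BDL} to fixed labels. We may assume $\eps\le\nu/80$, since otherwise the
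term is $O(n)$. Let $k=\lfloor n/2\rfloor-1$ and
$\beta=\max\{20\eps/\nu,k^{-1/3}\}\le1/4$. Spread mass $\nu$ uniformly over a
$K_{k,k}$. Put the remaining mass on one disjoint pair labeled $R(x_0,y_0)$, so
that $\nu^*\le\nu$.

Give each left vertex $a$ a uniformly random bit $\zeta_a$. Let $Y(a,b)=\zeta_a$
with probability $1/2+\beta$, independently for all edges. By \eqref{eq:odd},
some $h\in\C$ is correct on the extra pair and has $h(a,b)=\zeta_a$ throughout.
Consider a learner that makes $Q\le k/(800\beta^2)$ queries and outputs $g$.
Since $\beta^3\ge1/k$, we also have $Q\le\beta k^2/800$.

Let $Q_a$ be the number of queries at $a$. Let $\delta_a$ be the total variation
distance between the transcripts given $\zeta_a=0$ and given $\zeta_a=1$. The
relative entropy between the two coins is at most $16\beta^2$. Convexity, the
chain rule and Pinsker's inequality, applied in both directions, give
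$\delta_a^2\le8\beta^2\,\E Q_a$. The average of the $\delta_a$ is therefore at
most $\sqrt{8\beta^2Q/k}\le0.1$.

Let $I$ count the edges of the $K_{k,k}$ on which $g\ne h$. Then
$\E I\ge\sum_ak(1-\delta_a)/2\ge0.45k^2$, so $I\ge k^2/20$ with probability more
than $0.42$. Given the bits and the transcript, the unqueried labels are
independent, and each agrees with $h$ with probability $1/2+\beta$. By
Chebyshev's inequality, except with probability $0.01$, the number of errors of
$g$ exceeds that of $h$ by at least $2\beta(I-Q)-Q-10k$. When $I\ge k^2/20$ and
$n$ is large, this is more than $\beta k^2/20$.

So the excess error is more than $\nu\beta/20\ge\eps$ with probability more than
$1/3$. Finally, $k/(800\beta^2)=\Omega(\min\{n\nu^2/\eps^2,n^{5/3}\})$.
\end{proof}

\section{Application \#1: Ranking from Pairwise Preferences}\label{sec:rank}

Let $\C$ be the class of linear orders on $V$, with $h(u,v)=1$ when $u$ precedes
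$v$. It is contained in $\C(R)$ for $R(x,y)=\one_{x<y}$ on $\{1,\dots,n\}$. The
rows of this link are nested, whereas no two rows of a matching are. Hence
$s=1$ and $d=O(\log n)$.

Condition \eqref{eq:odd} holds with $(x_0,y_1,x_1,y_0)=(1,2,3,4)$. In the
constructions that use it, no pair joins two equal attributes. Ties can
therefore be broken arbitrarily, and the lower bounds hold for linear orders.
Theorems~\ref{thm:main}--\ref{thm:lower} now give the following.

\begin{corollary}\label{cor:rank}
Let $\C$ be the class of linear orders on $n$ elements, and let $\eps\le1/64$.
\begin{enumerate}
\item[(a)] $\Lambda_\C(\nu,\eps)=\widetilde\Theta(\Lambda_0(n,\nu,\eps))$ for
all $\nu\in[0,1]$.
\item[(b)] Under any distribution, $\Ot(n/\eta^3+n/(\eta\sqrt\eps))$ queries
suffice to find, with high probability, an order of error at most
$(1+\eta)\nu^*+\eps$.
\item[(c)] Let $G$ be any known graph on $V$ whose edges have hidden, arbitrary
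directions, and let $\OPT$ be the size of a minimum feedback arc set. Then
$\Ot(n/\eta^3+n^2/(\eta^2W))$ edge queries suffice to find, with high
probability, an order with at most $(1+\eta)\OPT+W$ backward edges.
\end{enumerate}
For constant $\eta$, the bound in (b) is optimal up to logarithmic factors when
$\eps\ge n^{-2}$, and so is the bound in (c) when $1\le W\le n/64$.
\end{corollary}

For (c), take $\mu$ uniform on the $m$ edges and $\eps=W/m$. On the complete
graph \citet{ABE} need no additive term, and we do not improve their result
there. Theorem~\ref{thm:lower}(b) shows that general graphs do need one.

\section{Application \#2: Clustering from Pairwise Constraints}\label{sec:clust}

Partitions of $V$ into at most $k$ clusters form the class $\C(R)$, where $R$ is
equality on $\{1,\dots,k\}$. Here $s=k$ and $d=O(\log k)$. For $k\ge3$,
condition \eqref{eq:odd} holds with $x_1=y_1=1$, $x_0=2$ and $y_0=3$.

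\begin{corollary}
For clustering into at most $k$ clusters, the upper bounds of
Corollary~\ref{cor:rank} hold with an extra factor $\Ot(k^2)$, with violated
constraints in place of backward edges. The lower bounds hold for all $k\ge3$.
If the number of clusters is unrestricted, then
$\Lambda_\C(0,\eps)=\widetilde\Theta(\min\{n/\eps,n^2\})$.
\end{corollary}

The last assertion combines Theorem~\ref{thm:lower}(c) with the passive bound
for a finite class. Lower bounds of this form are known for correlation
clustering \citep{BCPV}.

This example also shows why the general theory cannot give \eqref{eq:rate}.
Unrestricted clusterings and linear orders both have VC dimension $\Theta(n)$.
Both have star number $\Theta(n^2)$. Indeed, starting from the partition into
singletons, any one pair can be merged. Starting from an order, any one of the
pairs between its two halves can be reversed without changing the others. The
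two classes thus agree in both parameters up to constants, yet their query
complexities differ by a factor of about $1/\sqrt\eps$ when $\eps\ge1/n$.

\section{Additional Results}\label{sec:more}

\subsection{A Dichotomy for All Links}

For a fixed link, the size of the attribute set is irrelevant. To see this we
use a structure theorem of \citet{Atminas}: for every $s$ there is a $k$ such
that the rows and the columns of any finite Boolean matrix with matching number
at most $s$ can each be partitioned into at most $k$ classes, in such a way that
the rows of every resulting block are nested.

\begin{corollary}\label{cor:dichotomy}
Let $R$ be a fixed link on any set $Z$, other than a parity link, and let
$\C=\C(R)$ and $\eps\le1/64$. If the matching number of $R$ is finite, then
$\Lambda_\C(\nu,\eps)=\widetilde\Theta(\Lambda_0(n,\nu,\eps))$, with constants
depending only on that number. If it is infinite, then
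$\Lambda_\C(0,\eps)=\Omega(\min\{n/\eps,n^2\})$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bound, apply the
structure theorem to the matrix $(R(z_u,z_v))_{u,v\in V}$ of a hypothesis. A
block with nested rows has the form $\one_{x_u<y_v}$, for suitable ranks
$x_u,y_v\in\{0,\dots,2n\}$.

Give each element a new attribute, consisting of its row class, its column
class, and its ranks in the at most $2k$ blocks that it meets. Let $R'$ be the
link that reads the two classes and compares the corresponding ranks. It does
not depend on the hypothesis, so $\C\subseteq\C(R')$. Two diagonal entries of a
matching cannot lie in the same block. Hence $R'$ has matching number at most
$k^2$, and it has $d=O(k\log n)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Partial Orders and Proximity}

A partial order of width at most $k$ is a union of $k$ chains. Describe an
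element by its chain, its position in that chain, and the number of elements
below it in each chain. Whether $u$ is below $v$ is determined by these
attributes, and the rows belonging to one chain are nested. So $s\le k$ and
$d=O(k\log n)$. The upper bounds of Corollary~\ref{cor:rank} therefore hold for
such partial orders with an extra factor $\Ot(k^3)$. For interval orders $s=1$
and $d=O(\log n)$, so they hold as stated.

\citet{ABE} suggest metric learning as a further application. Already the
proximity link $\one_{|x-y|\le1}$ on the real line has infinite matching number.
Learning a metric from near/far labels thus falls on the hard side of
Corollary~\ref{cor:dichotomy}, and a rate better than $\min\{n/\eps,n^2\}$
requires further assumptions.

\section{Conclusions and Future Work}\label{sec:future}

A relation can be learned at rate $n/\sqrt\eps$ under every distribution exactly
when its matching number is finite. Adversarial noise adds only the familiar
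term $n\nu^2/\eps^2$, which memorization of fixed labels caps at $n^{5/3}$.

Several questions remain. Our learners take exponential time. Some computational
cost is unavoidable for proper learning, which involves minimum feedback arc
set, but an efficient improper learner may exist. Theorem~\ref{thm:proper} is
tight for constant $\eta$, and we do not know its optimal dependence on $\eta$.
Nor do we know the optimal dependence of either upper bound on $s$. We have
treated fixed labels only, and the last step in the proof of
Theorem~\ref{thm:main} relies on this. Finally, it is natural to ask whether
relations of arity $r$ that satisfy an analogous condition can be learned from
$\Ot(n/\eps^{1-1/r})$ noise-free queries.

\begin{thebibliography}{99}

\bibitem[Ailon(2012)]{Ailon}
N.~Ailon. An active learning algorithm for ranking from pairwise preferences
with an almost optimal query complexity. \emph{JMLR}, 13:137--164, 2012.

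\bibitem[Ailon et~al.(2011)]{ABE}
N.~Ailon, R.~Begleiter, and E.~Ezra. Active learning using smooth relative
regret approximations with applications. arXiv:1110.2136, 2011.

\bibitem[Atminas(2022)]{Atminas}
A.~Atminas. Classes of graphs without star forests and related graphs.
\emph{Discrete Mathematics}, 345, 2022.

\bibitem[Balogh et~al.(2015)]{BMS}
J.~Balogh, R.~Morris, and W.~Samotij. Independent sets in hypergraphs.
\emph{Journal of the AMS}, 28, 2015.

\bibitem[Behnezhad and Ferrante(2026)]{BF}
S.~Behnezhad and S.~Ferrante. Generalized sorting via four-cycles.
arXiv:2611.06745, 2026.

\bibitem[Ben-David and Urner(2014)]{BU}
S.~Ben-David and R.~Urner. The sample complexity of agnostic learning under
deterministic labels. In \emph{COLT}, 2014.

\bibitem[Beygelzimer et~al.(2009)]{BDL}
A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active
learning. In \emph{ICML}, 2009.

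\bibitem[Bousquet and Zhivotovskiy(2021)]{BZ}
O.~Bousquet and N.~Zhivotovskiy. Fast classification rates without standard
margin assumptions. \emph{Information and Inference}, 10, 2021.

\bibitem[Bressan et~al.(2019)]{BCPV}
M.~Bressan, N.~Cesa-Bianchi, A.~Paudice, and F.~Vitale. Correlation clustering
with adaptive similarity queries. In \emph{NeurIPS}, 2019.

\bibitem[Daliri and Mackey(2026)]{DM}
M.~Daliri and L.~Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

\bibitem[Hanneke(2007)]{Hanneke07}
S.~Hanneke. A bound on the label complexity of agnostic active learning. In
\emph{ICML}, 2007.

\bibitem[Hanneke(2025)]{Hanneke25}
S.~Hanneke. Agnostic active learning is always better than passive learning. In
\emph{NeurIPS}, 2025.

\bibitem[Hanneke and Yang(2015)]{HY}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16,
2015.

\bibitem[Haussler et~al.(1994)]{HLW}
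D.~Haussler, N.~Littlestone, and M.~Warmuth. Predicting $\{0,1\}$-functions on
randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[Huang et~al.(2011)]{HKK}
Z.~Huang, S.~Kannan, and S.~Khanna. Algorithms for the generalized sorting
problem. In \emph{FOCS}, 2011.

\bibitem[K\"a\"ari\"ainen(2006)]{Kaariainen}
M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. In \emph{ALT},
2006.

\bibitem[Khanna et~al.(2026)]{KPS}
Khanna, Putterman, and Song. Near-linear algorithm for generalized sorting,
2026. Cited as described by Daliri and Mackey (2026).

\bibitem[Kleitman and Winston(1982)]{KW}
D.~Kleitman and K.~Winston. On the number of graphs without 4-cycles.
\emph{Discrete Mathematics}, 41, 1982.

\bibitem[Kuszmaul and Narayanan(2021)]{KN}
W.~Kuszmaul and S.~Narayanan. Stochastic and worst-case generalized sorting
revisited. In \emph{FOCS}, 2021.

\bibitem[Littlestone(1988)]{Littlestone}
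N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Lu et~al.(2020)]{LRSZ}
P.~Lu, X.~Ren, E.~Sun, and Y.~Zhang. Generalized sorting with predictions.
arXiv:2011.00172, 2020.

\bibitem[Price and Zhou(2023)]{PZ}
E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In
\emph{NeurIPS}, 2023.

\bibitem[Saxton and Thomason(2015)]{ST}
D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Inventiones
Mathematicae}, 201, 2015.

\end{thebibliography}
\end{document}
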